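# A short proof of the trichotomy for local non-Bayesian social learning with stubborn agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vial and Subramanian showed that, on a sparse directed configuration model with $n$ agents and additional bots, a typical agent's estimate has one of three limits, depending on how the learning horizon compares with the density of bots. We give a short, self-contained proof of their theorem under its original assumptions. The proof reveals only the edges used by two random walks, and a single inequality covers all three regimes. It also shows that their logarithmic upper bound on the horizon can be relaxed to $o(\sqrt n)$, with their other assumptions kept.

## I. Introduction

A user of a social network may receive accurate news and still end up misinformed, because some of the opinions it hears originate with bots. Vial and Subramanian [1] quantified this effect. In their model, $n$ agents estimate a state $\theta\in(0,1)$ by combining private signals with their neighbors' parameters, while bots promote the state $0$. Let $T_n$ be the learning horizon, $1-p_n$ the density of bots, and $\eta$ the weight given to neighbors. The main theorem of [1] says that the estimate of a uniformly random agent $i^*$ satisfies

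$$
\theta_{T_n}(i^*)\xrightarrow[n\to\infty]{\mathbb P}
\begin{cases}
\theta, & T_n(1-p_n)\to0,\\
\theta\,\dfrac{1-e^{-c\eta}}{c\eta}, & T_n(1-p_n)\to c\in(0,\infty),\\
0, & T_n(1-p_n)\to\infty.
\end{cases}\tag{1}
$$

Here the graph is a directed configuration model, the degrees satisfy moment and regularity conditions (A1 and A3 below), and $T_n\to\infty$ with $T_n$ at most a specified multiple of $\log n$.

The proof in [1] couples the whole $T_n$-step neighborhood of $i^*$ with a branching process, using a lemma from [2]. It then derives exact hitting probabilities for pairs of walks on the tree and estimates a double sum of covariances, with separate arguments for $p_n\to1$ and $p_n\to p<1$.

In this paper, we prove (1) without any of these steps. The estimate is, up to a small error, $\theta$ times an average of probabilities that a random walk avoids the bots. We bound the mean square deviation of each such probability using two observations.

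- Two walks of length $l$ use at most $2l$ edges. Following the method of [3], we reveal only those edges, so the only coupling estimate needed is the birthday bound.
- The two walks separate after a bounded expected number of steps. By convexity, exempting the second walk from absorption during its first $\sigma$ steps raises its survival probability by at most $\sigma/l$, whatever the density of bots.

This gives an error bound for finite graphs (Theorem 2), from which (1) follows in a few lines. The proof invokes no result from [1] or from the random graph literature. We do not revisit the results of [1] on bot placement or its polynomial bound on the number of exceptional agents.

Section II describes the model, Section III states the results, and Section IV discusses earlier work. Appendix I derives the theorems from two lemmas, and Appendix II proves the lemmas.

*Notational conventions:* We write $[n]=\{1,\dots,n\}$. Vectors are rows, $e_i$ is the $i$-th coordinate vector, $e_A=\sum_{i\in A}e_i$, and $\mathbf 1$ is the all-ones vector. Expectation given the degree sequence is denoted by $\mathbb E_n$.

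## II. Learning model

We use the model of [1]. A directed multigraph $G$ has node set $A\cup B$, where $A=[n]$ contains the *agents* and $B$ the *bots*. An edge $j\to i$ lets $i$ observe $j$. Every node has in-degree $d_{in}(i)\ge1$, and the only edge into a bot is its self-loop. Put

$$
P(j,i)=\frac{\text{number of edges } j\to i}{d_{in}(i)},\qquad Q=(1-\eta)I+\eta P,
$$

where $\eta\in(0,1)$ is a constant. Both matrices are column stochastic.

Node $i$ carries parameters $\alpha_t(i),\beta_t(i)$. Agents start with $\alpha_0(i)\in(0,\bar\alpha]$ and $\beta_0(i)\in(0,\bar\beta]$, where $\bar\alpha,\bar\beta$ are constants. Bots start with $\alpha_0(i)=0$ and $\beta_0(i)=\bar\beta$. The agents' signals $s_t(i)$ are i.i.d. Bernoulli$(\theta)$ and independent of the graph, and the bots' signals are $0$. In vector form, the update is

$$
\alpha_t=\alpha_{t-1}Q+(1-\eta)s_t,\qquad
\beta_t=\beta_{t-1}Q+(1-\eta)(\mathbf 1-s_t).\tag{2}
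$$

The belief of agent $i$ is $\mathrm{Beta}(\alpha_t(i),\beta_t(i))$. Its *estimate* is the mean of this belief, $\theta_t(i)=\alpha_t(i)/(\alpha_t(i)+\beta_t(i))$.

## III. Learning outcome

### A. Graph model

Agent $i$ is given $d_{out}(i)\ge1$ *outstubs*, $d_{in}^A(i)\ge1$ *$A$-instubs*, and $d_{in}^B(i)\ge0$ *$B$-instubs*, so that $d_{in}(i)=d_{in}^A(i)+d_{in}^B(i)$. These degrees may be random, and they satisfy

$$
m:=\sum_{i\in A}d_{out}(i)=\sum_{i\in A}d_{in}^A(i).
$$

Given the degrees, the *directed configuration model* (DCM) pairs the $A$-instubs with the outstubs by a uniform bijection. Each pair forms an edge from the owner of the outstub to the owner of the instub. Each $B$-instub receives an edge from its own bot. The agent $i^*$ is uniform on $A$ and independent of the graph and the signals.

The bijection can be generated one pair at a time: choose an unpaired $A$-instub, by any rule depending on $i^*$ and the past, and give it a uniform unpaired outstub. Every bijection then has probability $1/m!$. In particular, the breadth-first construction of [1] produces this model.

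Let $\pi(i)=d_{out}(i)/m$, which is the law of the owner of a uniform outstub, and define

$$
\tilde p_n^*=\frac1n\sum_{i\in A}\frac{d_{in}^A(i)}{d_{in}(i)},\qquad
\tilde p_n=\sum_{i\in A}\pi(i)\frac{d_{in}^A(i)}{d_{in}(i)},\qquad
\tilde q_n=\sum_{i\in A}\pi(i)\frac{d_{in}^A(i)}{d_{in}(i)^2},\qquad
\rho_n=\sum_{i\in A}\pi(i)^2.
$$

The assumptions of [1] are as follows.

- **A1.** $\mathbb P(\Omega_{n,1})\to1$, where $\Omega_{n,1}$ is the event that the averages over $i\in A$ of $d_{out}(i)$, $d_{out}(i)^2$ and $d_{out}(i)d_{in}^A(i)$ differ by less than $n^{-\gamma}$ from $\nu_1$, $\nu_2$ and $\nu_3$, respectively. Here $\nu_1,\nu_2,\nu_3,\gamma>0$ are constants and $\nu_3>\nu_1$.
- **A2.** For some constant $\zeta\in(0,1/2)$ and all large $n$, $T_n\le\zeta\log n/\log(\nu_3/\nu_1)$.
- **A3.** $\mathbb P(\Omega_{n,2})\to1$, where $\Omega_{n,2}=\{|p_n-\tilde p_n|<\delta_n,\ \tilde p_n^*\ge\tilde p_n,\ \tilde q_n<1-\xi\}$. Here $p_n\in[0,1]$ is a convergent deterministic sequence, $0\le\delta_n=o(1/T_n)$, and $\xi\in(0,1)$ is a constant.
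- **A4.** $T_n\to\infty$.

### B. Main result

**Theorem 1** ([1, Theorem 1]). *If $G$ is the DCM and A1–A4 hold, then (1) holds.*

We deduce this from a bound for a single degree sequence. Define the polynomial

$$
F_T(x)=\frac1T\sum_{t=0}^{T-1}(1-\eta+\eta x)^t .
$$

**Theorem 2.** *Let $G$ be the DCM. For every degree sequence with $\tilde p_n^*\ge\tilde p_n$ and $\tilde q_n<1$, and every integer $T\ge1$,*

$$
\mathbb E_n\big|\theta_T(i^*)-\theta F_T(\tilde p_n)\big|
\le\frac{\bar\alpha+\bar\beta}{(1-\eta)T}+\frac{4}{\eta\sqrt{(1-\tilde q_n)T}}+3T\sqrt{\rho_n}.\tag{3}
$$

The three terms have distinct sources:

- The first is the effect of the priors.
- The second accounts for the noise in the signals and for the steps that two walks take together.
- The third accounts for the chance that the walks meet an agent seen before.

The density of bots does not appear on the right side of (3). The three cases of (1) arise only at the end, as the possible limits of the numbers $\theta F_{T_n}(p_n)$.

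The proof also gives the following extension.

**Corollary 1.** *Let $G$ be the DCM and assume A3 and A4. If $T_n=o(\sqrt n)$ and $\mathbb P\big(\sum_{i\in A}d_{out}(i)^2\le Kn\big)\to1$ for some constant $K$, then (1) holds.*

### C. Comments on assumptions

Assumptions A1 and A2 are used only to make $T_n\sqrt{\rho_n}$ small. The constant $\nu_3$ governs the growth of neighborhoods, and it plays no role here because we never explore a neighborhood.

Each part of A3 is used for one purpose. The bound on $\tilde q_n$ makes two walks separate quickly. The inequality $\tilde p_n^*\ge\tilde p_n$ lets us discard a term in the mean square deviation. The condition $\delta_n=o(1/T_n)$ lets us replace $F_{T_n}(\tilde p_n)$ by $F_{T_n}(p_n)$.

## IV. Related work

The update (2) also appears in [4]. It is a variant of the non-Bayesian rule of [5], and its connection with random walks is the one familiar from the DeGroot model [6].

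The closest work is [1], which contains the only earlier proof of Theorem 1 that we know. We keep several of its ideas: the reduction to a linear average of signals, the binomial expansion of $Q^t$, and the use of two walks and their separation time to study a second moment. Lemma 1 below is a quantitative form of its reduction. The authors of [1] also sketch a one-walk explanation of (1) directly on the graph, and note that dependence in the pairing keeps that sketch from being a proof.

Generating several walks together with the graph is a technique of Bordenave, Caputo and Salez [3, Sections 4 and 5], as is the coupling with independent draws [3, Remark 3]. In the proof of their Lemma 9, each new walk leaves the previously revealed edges and then sees fresh samples. Our Lemma 2 follows that pattern. They assume that all degrees lie between $2$ and a constant, and the technique was carried over to heavy-tailed in-degrees in [7].

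Our contribution is to apply this technique to the mean square deviation of the survival probability, together with the convexity bound (9). This removes the neighborhood coupling, the exact two-walk formulas, the covariances, and the case distinctions in the moment estimates of [1].

Finally, Fraiman, Lin and Olvera-Cravioto [8] study opinion dynamics with signals and bots on directed random graphs through local weak limits. Their recursion is a contraction, and their limit theorems concern fixed times and stationarity, so they address a different regime from (1).

## References

[1] D. Vial and V. Subramanian, "Local non-Bayesian social learning with stubborn agents," *IEEE Trans. Control Netw. Syst.*, 2022. Full version: arXiv:1904.12767.

[2] N. Chen, N. Litvak, and M. Olvera-Cravioto, "Generalized PageRank on directed configuration networks," *Random Structures & Algorithms*, vol. 51, 2017.

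[3] C. Bordenave, P. Caputo, and J. Salez, "Random walk on sparse random digraphs," *Probab. Theory Related Fields*, vol. 170, 2018. arXiv:1508.06600.

[4] M. Azzimonti and M. Fernandes, "Social media networks, fake news, and polarization," NBER working paper, 2018.

[5] A. Jadbabaie, P. Molavi, A. Sandroni, and A. Tahbaz-Salehi, "Non-Bayesian social learning," *Games Econ. Behav.*, vol. 76, pp. 210–225, 2012.

[6] M. H. DeGroot, "Reaching a consensus," *J. Amer. Statist. Assoc.*, vol. 69, 1974.

[7] X. S. Cai, P. Caputo, G. Perarnau, and M. Quattropani, "Rankings in directed configuration models with heavy tailed in-degrees," arXiv:2104.08389.

[8] N. Fraiman, T.-C. Lin, and M. Olvera-Cravioto, "Opinion dynamics on directed complex networks," arXiv:2209.00969.

## Appendix I. Proof of Theorems 1 and 2 (from two lemmas)

Throughout the appendices, $p,p^*,q,\rho$ stand for $\tilde p_n,\tilde p_n^*,\tilde q_n,\rho_n$.

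### A. Removing the priors and the signals (Step 1)

**Lemma 1.** *For any fixed graph, any agent $i$ and any $T\ge1$, with expectation taken over the signals,*

$$
\mathbb E\big|\theta_T(i)-\theta\,e_AF_T(P)e_i^{\mathsf T}\big|\le\frac{\bar\alpha+\bar\beta}{(1-\eta)T}+\frac1{2\sqrt T}.
$$

*Proof.* See Appendix II-A.

### B. Concentration of the survival probability (Step 2)

Consider a walk started at $i^*$. In each step it selects a uniform instub of its current agent. If this is a $B$-instub, the walk is killed. Otherwise it moves to the owner of the paired outstub. Given $G$ and $i^*$, it survives $l$ steps with probability

$$
Y_l=e_AP^le_{i^*}^{\mathsf T}.
$$

**Lemma 2.** *If $p^*\ge p$ and $q<1$, then for every $l\ge1$,*

$$
\mathbb E_n\big(Y_l-p^l\big)^2\le\frac{2}{(1-q)\,l}+6l^2\rho .
$$

*Proof.* See Appendix II-B.

### C. Proof of Theorem 2

Write $F_T(x)=\sum_{l=0}^{T-1}w_lx^l$. The coefficients are nonnegative and sum to $F_T(1)=1$. By the negative binomial series,

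$$
w_l\le\frac{\eta^l}T\sum_{t\ge l}\binom tl(1-\eta)^{t-l}=\frac1{\eta T}.
$$

Since $Y_0=1$, Lemma 2 and the Cauchy–Schwarz inequality give

$$
\begin{aligned}
\mathbb E_n\big|e_AF_T(P)e_{i^*}^{\mathsf T}-F_T(p)\big|
&\le\sum_{l=1}^{T-1}w_l\,\mathbb E_n|Y_l-p^l|\\
&\le\sum_{l=1}^{T-1}w_l\left(\sqrt{\frac2{(1-q)l}}+l\sqrt{6\rho}\right)
\le\frac{2\sqrt2}{\eta\sqrt{(1-q)T}}+3T\sqrt\rho ,
\end{aligned}
$$

where we used $\sum_{l=1}^{T-1}l^{-1/2}\le2\sqrt T$. Combining this with Lemma 1 proves (3), because $\theta\le1$ and $2\sqrt2+\frac12\le4$. ∎

### D. Proof of Theorem 1 and Corollary 1

A1 and A2 imply the hypotheses of Corollary 1 with $K=\nu_2+1$, so it suffices to prove the corollary. Write $T=T_n$.

With probability tending to one, $\Omega_{n,2}$ holds and $\sum_i d_{out}(i)^2\le Kn$. On this event, $\rho\le K/n$ because $m\ge n$, so the right side of (3) is $O(T^{-1/2}+Tn^{-1/2})$. Also $|F_T(\tilde p_n)-F_T(p_n)|\le T\delta_n$, because $0\le F_T'\le T$ on $[0,1]$. Both bounds tend to zero. Since $\theta_T(i^*)$ and $\theta F_T(p_n)$ lie in $[0,1]$, we get

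$$
\mathbb E\big|\theta_T(i^*)-\theta F_T(p_n)\big|\to0 .
$$

Put $y=\eta T(1-p_n)$. Bernoulli's inequality gives $1-y\le F_T(p_n)\le1$. When $y>0$, summing the geometric series gives

$$
F_T(p_n)=\frac{1-(1-y/T)^T}{y}\le\frac1y .
$$

Hence $F_T(p_n)$ tends to $1$ if $y\to0$, to $(1-e^{-c\eta})/(c\eta)$ if $y\to c\eta\in(0,\infty)$, and to $0$ if $y\to\infty$. This is (1). ∎

## Appendix II. Proof of Theorems 1 and 2 (details)

### A. Proof of Lemma 1

Let $\vartheta=\frac1T\sum_{t=0}^{T-1}s_{T-t}Q^te_i^{\mathsf T}$. Iterating (2) and using $\mathbf 1Q=\mathbf 1$, we obtain

$$
\theta_T(i)=\frac{(1-\eta)T\vartheta+a}{(1-\eta)T+a+b},
\qquad a=\alpha_0Q^Te_i^{\mathsf T}\in[0,\bar\alpha],\quad b=\beta_0Q^Te_i^{\mathsf T}\in[0,\bar\beta].
$$

Since $\vartheta\in[0,1]$, it follows that $|\theta_T(i)-\vartheta|\le(\bar\alpha+\bar\beta)/((1-\eta)T)$.

Moreover, $\vartheta$ is the average of $T$ independent random variables with values in $[0,1]$, so its variance is at most $1/(4T)$. Its mean is $\theta\,e_AF_T(P)e_i^{\mathsf T}$, because $\mathbb E s_t=\theta e_A$. ∎

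### B. Proof of Lemma 2

Fix the degrees and put $x=p^l$. Run two walks of $l$ steps from $i^*$, independently given $G$ and $i^*$. Let $S$ and $S'$ be the indicators that they survive. Then $\mathbb E_nY_l=\mathbb E_nS$ and $\mathbb E_nY_l^2=\mathbb E_n[SS']$, so

$$
\mathbb E_n(Y_l-x)^2=\mathbb E_n[S(S'-2x)]+x^2.\tag{4}
$$

*1) Revealing edges on demand.* Draw outstubs $o_1,\dots,o_{2l}$ uniformly with replacement, independently of $i^*$. Let $V_k$ be the owner of $o_k$, and let $V_0=i^*$. Thus $V_1,\dots,V_{2l}$ are i.i.d. with law $\pi$.

Start with all $A$-instubs unpaired, and run the first walk and then the second. The $k$-th time an unpaired $A$-instub is selected, pair it with $o_k$ if $o_k$ is free, and with a uniform free outstub otherwise. The partner is then uniform among the free outstubs, so this procedure gives $(S,S')$ its correct law.

Define an *ideal experiment* by changing one rule: the $k$-th such instub always leads to a new copy of $V_k$, with the degrees of $V_k$ and with all its $A$-instubs unpaired. Write $\hat{\mathbb P}$ and $\hat{\mathbb E}$ for probability and expectation in this experiment.

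Let the walks make the same selections in both experiments for as long as the experiments agree. If $V_0,\dots,V_{2l}$ are distinct, they agree throughout, since each $o_k$ is then free and leads to an unvisited agent. Any two of these variables coincide with probability $\rho$ or $1/n$, and $1/n\le\rho$ by the Cauchy–Schwarz inequality. So the experiments differ with probability at most $\binom{2l+1}{2}\rho\le3l^2\rho$. Since $S(S'-2x)$ takes values in an interval of length at most $2$,

$$
\mathbb E_n[S(S'-2x)]\le\hat{\mathbb E}[S(S'-2x)]+6l^2\rho.\tag{5}
$$

*2) The ideal experiment.* Until it is killed, the first walk makes its selections at $V_0$ and then at copies of $V_1,V_2,\dots$, which are independent. Hence

$$
\hat{\mathbb E}S=p^*p^{l-1}\ge x.\tag{6}
$$

Let $\sigma$ be the first step at which the two walks fail to select one and the same $A$-instub, with $\sigma=l$ if there is no such step. For $1\le k<l$,

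$$
\hat{\mathbb P}(\sigma>k)=\hat{\mathbb E}\prod_{j=0}^{k-1}\frac{d_{in}^A(V_j)}{d_{in}(V_j)^2}\le q^{k-1},
$$

where we bounded the factor $j=0$ by $1$. Therefore

$$
\hat{\mathbb E}\sigma\le1+\frac1{1-q}\le\frac2{1-q}.\tag{7}
$$

Let $\mathcal H$ consist of the entire first walk and the first $\sigma$ selections of the second. It determines $S$ and $\sigma$. Suppose that $\sigma<l$ and that the second walk survives step $\sigma$. The first walk visits each node at most once, so the instub just selected by the second walk is unpaired. Each remaining selection of the second walk is therefore made at a new copy, drawn independently from $\pi$. Each of these $l-\sigma$ steps is survived with probability $p$. Thus

$$
\hat{\mathbb E}[S'\mid\mathcal H]\le p^{\,l-\sigma}.\tag{8}
$$

This bound also holds, trivially, if $\sigma=l$ or if the second walk is killed at step $\sigma$.

By convexity of $u\mapsto p^u$ on $[0,l]$,

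$$
p^{\,l-\sigma}\le\Big(1-\frac\sigma l\Big)p^l+\frac\sigma l\le x+\frac\sigma l.\tag{9}
$$

Using (8) and (9), and then (6) and (7), we conclude that

$$
\hat{\mathbb E}[S(S'-2x)]+x^2
\le x\big(x-\hat{\mathbb E}S\big)+\frac{\hat{\mathbb E}\sigma}{l}
\le\frac{2}{(1-q)\,l}.
$$

Together with (4) and (5), this proves the lemma. ∎
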